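# The Exact Suboptimality of Proximal Gradient and Matrix–Vector Algorithms for $\ell^0$ Sparse Approximation with Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic suboptimality of first-order and sketching methods for $\ell^0$ penalized least squares with a $d\times n$ Gaussian dictionary, in a regime where the Restricted Isometry Property fails. Let $A=n/d\to\infty$ and let the penalty satisfy $\lambda d=A^{-2\beta}$. Proximal gradient descent (PGD) with continuation approximates the global minimum within any factor above
$$R(\beta)=(1+1/\beta)(1-e^{-\beta})<1.3$$
in $O(\log^4A)$ iterations. No factor below $R(\beta)$ can be achieved with $(1-\varepsilon)d$ adaptive products with the dictionary or its transpose, even with unlimited computation. Since $d$ products determine the dictionary, the trade-off between cost and suboptimality is all-or-nothing. The lower bound is unconditional and assumes no stability of the algorithm.

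## 1 Introduction

The subject of this paper is the $\ell^0$ sparse approximation problem
$$\min_{z\in\mathbb R^n}L(z)=\|x-Dz\|^2+\lambda\|z\|_0,\tag{1}$$
where $x\in\mathbb R^d$ is a signal and the columns of $D\in\mathbb R^{d\times n}$ are the atoms of a dictionary. The problem is NP-hard (Natarajan, 1995), and PGD is a standard way to attack it (Blumensath and Davies, 2008).

Yang et al. (2017) asked how good the PGD solution is without the Restricted Isometry Property (RIP). They also asked whether its quality survives randomized low rank approximation (PGD-RMA) or random dimension reduction (PGD-RDR). Their bounds depend on the unknown optimal support, and they leave open how large the loss really is and whether another inexpensive method could avoid it.

We answer these questions in the following model, which is assumed throughout:
$$D_{ij}\overset{\rm iid}{\sim}\mathcal N(0,1/d),\quad \|x\|=1,\quad d\to\infty,\quad A=\frac nd\to\infty,\quad n\le d^{O(1)},\quad \lambda d=A^{-2\beta}.\tag{2}$$
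Here $x$ is any signal independent of $D$, the number $\beta>0$ is fixed, and $A$ may grow arbitrarily slowly. Any $d$ atoms represent $x$ exactly, so the objective value $\lambda d$ is trivial. We measure cost by the number of products $Dv$ and $D^\top u$, and prove the following.

| Number of products | Best limiting value of $L/(\lambda d)$ |
|---|---|
| any budget from $C\log^4A$ to $(1-\varepsilon)d$ | $1-e^{-\beta}$, approached by PGD with continuation |
| $d$ | $\beta/(1+\beta)$, the global minimum |

Worst-case results have a different form. Axiotis and Sviridenko (2021) lose a factor in sparsity that is linear in the restricted condition number. Lin et al. (2026) show that this exponent cannot be improved under the Small-Set Expansion Hypothesis. In (2) the restricted condition number diverges, so these results give no constant factor. Gupte et al. (2024) derive average-case hardness of sparse regression from lattice assumptions.

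For the Gaussian model, Nakanishi-Ohno et al. (2016) compared exhaustive search with practical algorithms using the replica method and experiments. Volume lower bounds for general dictionaries appear in Akçakaya and Tarokh (2008) and Mulayoff and Michaeli (2019), and the latter also construct dictionaries with the matching exponent. Our algorithm combines stagewise selection (Donoho et al., 2012) with the use of a fresh group of atoms at each stage (Venkataramanan et al., 2014).

Our main contribution is the lower bound. The sharp thresholds we know for random problems mostly restrict the form of the algorithm: a bounded number of first-order iterations (Celentano et al., 2020), Lipschitz dependence on the input (Huang and Sellke, 2025), or irrevocable online decisions (Du et al., 2025). Unrestricted matrix–vector lower bounds are known for linear algebra (Simchowitz et al., 2018; Braverman et al., 2020). We take Gaussian conditioning from the latter papers, and branching into many conditionally independent futures from Huang and Sellke and from Du et al. We replace stability by two geometric facts about the span of the queries. This gives a sharp threshold for a nonconvex problem up to nearly the largest meaningful number of queries.

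### Notations

We write $\|\cdot\|$ for the Euclidean norm and $D_S$ for the columns of $D$ indexed by $S$. The projections onto a subspace $V$ and its orthogonal complement are $P_V$ and $P_V^\perp$. Put $\ell=\ln A$ and $\Lambda=4\sqrt\ell$. Given $\alpha\in(0,1)$, put $k=\lfloor\alpha d\rfloor$. A global minimizer of (1) is denoted by $z^*$.

Positive constants $c,C$ may depend on fixed parameters but not on the algorithm, and all statements concern large $d$. *High probability* means $1-o(1)$, and *overwhelming probability* means at least $1-A^{-cd}$. We often use the implication
$$L(z)\le\alpha\lambda d\quad\Longrightarrow\quad \|z\|_0\le k\ \text{ and }\ \|x-Dz\|\le A^{-\beta}.\tag{3}$$

## 2 Proximal Gradient Descent with Continuation

### 2.1 Algorithm

A PGD iteration for the weighted penalty $\sum_i\lambda_i\mathbf 1\{z_i\ne0\}$ computes
$$\tilde z=z+\Lambda^{-2}D^\top(x-Dz)\tag{4}$$
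and sets to zero the entries with $|\tilde z_i|<\sqrt{\lambda_i}/\Lambda$. We let the weights vary. Selected atoms have weight zero. At the start of each stage a fresh group of atoms receives a common finite weight, and all remaining atoms have infinite weight.

**Algorithm 1** (PGD with continuation)

*Input:* $x$, $D$ and $\alpha\in(0,1)$.

1. Set $J=\lceil\ell^2\rceil$, $h=\lfloor\alpha d/J\rfloor$, $z=0$ and $S=\emptyset$. Fix disjoint groups $\mathcal B_1,\dots,\mathcal B_J$ of $\lfloor n/J\rfloor$ atoms each.
2. For each stage $j=1,\dots,J$, perform $J$ iterations of the following steps.
   - Compute $\tilde z$ by (4).
   - In the first iteration only, add to $S$ the $h$ indices $i\in\mathcal B_j$ with the largest $|\tilde z_i|$.
   - Set $z$ equal to $\tilde z$ on $S$ and to zero elsewhere.

*Output:* $\hat z=z$.

The algorithm uses $2J^2=O(\log^4A)$ products.

### 2.2 Theoretical Analysis

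We first record how $D$ acts on sparse vectors.

**Lemma 1** (*Sparse singular values*). Fix $\alpha\in(0,1)$ and $B>\alpha/(1-\alpha)$. Each of the following holds with overwhelming probability.

(a) For a fixed orthogonal projection $P$, possibly the identity, $\|DPz\|\le\Lambda\|Pz\|$ for all $2d$-sparse $z$. The failure probability here is at most $A^{-d}$.

(b) Whenever $|S|\le k$, fewer than $\lceil\ell^2\rceil$ singular values of $D_S$ are below $c_0=(1-\sqrt\alpha)/2$.

(c) Every $k$-sparse $z$ satisfies $\|z\|\le A^B\|x-Dz\|$.

**Theorem 1** (*The global minimum*). $L(z^*)/(\lambda d)\to\beta/(1+\beta)$ in probability.

**Theorem 2** (*The value reached by PGD*). Fix $\alpha\in(0,1)$. With high probability the output of Algorithm 1 satisfies
$$\|\hat z\|_0\le\alpha d,\qquad \|x-D\hat z\|\le A^{\ln(1-\alpha)+o(1)}.$$
In particular, $L(\hat z)\le(\alpha+o(1))\lambda d$ if $\alpha>1-e^{-\beta}$.

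Thus $L(\hat z)/L(z^*)$ can be made smaller than any constant above $R(\beta)$. The function $R$ is greater than $1$, and its maximum is about $1.2984$, attained near $\beta=1.79$.

### Scope of the Assumptions

The optimal support has size proportional to $d$. RIP at this order requires $d\ge ck\log(n/k)$, which fails as $A\to\infty$. What remains is the kind of nonsingularity considered by Yang et al. (2017): almost surely, any $d$ atoms are linearly independent. No sparse solution is planted in the signal. Theorem 2 concerns varying weights and makes no claim for PGD with one fixed penalty.

## 3 Limits of Acceleration by Randomized Algorithms

### 3.1 Algorithms

A *$T$-query algorithm* knows $x$ and $\lambda$ and may use randomness independent of $D$. At each of $T$ steps it either chooses $v$ and receives $Dv$, or chooses $u$ and receives $D^\top u$. Its queries and its output $\hat z$ are arbitrary measurable functions of what it has seen.

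PGD with $M$ iterations uses $2M$ queries, whatever its step sizes, momentum and thresholds. PGD-RMA of rank $r$ uses $2r$ queries, and PGD-RDR to dimension $m$ uses $m$. In both cases the reduced problem may be solved to global optimality at no charge. Products used for initialization are counted, and the methods may be combined adaptively.

### 3.2 Theoretical Analysis

Fix $\varepsilon\in(0,1)$ and an algorithm with at most $(1-\varepsilon)d$ queries, and fix its random seed. Append the query $v=\hat z$, so that $T\le(1-\varepsilon)d+1$. By orthogonalizing, and replacing redundant queries by new ones, we may assume that the queries of each kind are orthonormal.

Let $\mathcal F_t$ be the transcript after $t$ steps. Let $U_t\subset\mathbb R^d$ and $V_t\subset\mathbb R^n$ be the spans of the two kinds of queries. Then $\hat z\in V_T$, and $V_t$ is determined by $\mathcal F_{t-1}$. Conditionally on $\mathcal F_t$ we may write
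$$D=\bar D_t+P_{U_t}^\perp GP_{V_t}^\perp,\tag{5}$$
where $\bar D_t=D-P_{U_t}^\perp DP_{V_t}^\perp$ is known and $G$ has independent $\mathcal N(0,1/d)$ entries. This standard fact follows by induction: the unknown block has independent Gaussian entries in any orthonormal bases, and the next query reveals one row or column of it.

In the following lemmas, fix $\alpha,\eta\in(0,1)$ and an integer $K\ge1$, and put $\zeta=A^{-\varepsilon\eta d/6}$. The first lemma says that a few new directions cannot bring the query span much closer to an accurate sparse solution.

**Lemma 2** (*No jumps*). Condition on $\mathcal F_t$ and fix a subspace $W\supset V_t$ with $\dim W\le\dim V_t+K$. With conditional probability at least $1-\zeta$, every $d$-sparse $z$ satisfies
$$\operatorname{dist}(z,V_t)\le A^\eta\big(\operatorname{dist}(z,W)+\|x-Dz\|\big).$$

A direct conditional union bound would charge a candidate solution only for the $d-\dim U_t$ equations that are still unknown. The next lemma charges it for all $d$ equations.

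**Lemma 3** (*Known equations do not help*). Let $Y$ be a deterministic finite set of $d$-sparse vectors, and let $\sigma\ge2A^\eta\rho>0$. Define
$$\pi=\Pr\big[\exists y\in Y:\ \operatorname{dist}(y,V_t)\ge\sigma,\ \|x-Dy\|\le\rho\ \big|\ \mathcal F_t\big].$$
Then
$$\mathbb E(\pi-\zeta)_+^K\le\big(|Y|\,(4A^\eta\rho/\sigma)^d\big)^K.$$

Let $B=1/(1-\alpha)$. Let $\mathcal G$ be the set of $k$-sparse vectors of norm at most $A^B$ with entries in $A^{-\beta}d^{-1/2}\mathbb Z$.

**Lemma 4** (*Few solutions lie near the query span*). For fixed $t$ and $\sigma\in[A^{-\beta},1]$, there is an $\mathcal F_t$-measurable set $\mathcal C_t\subset\mathcal G$ with $|\mathcal C_t|\le\ell^{5d}$ that has the following property. With overwhelming probability, every $k$-sparse $z$ with $\|x-Dz\|\le\sigma$ and $\operatorname{dist}(z,V_t)\le\sigma$ lies within $A^\eta\sigma$ of $\mathcal C_t$.

The proof removes a small set of coordinates and then counts, in the spirit of the codeword counting bound of Khanna et al. (2024).

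Together, the three lemmas force a solution near $V_T$ to have many coefficients at every scale. Define
$$f_z(b)=1-\frac1d\,\#\{i:\ |z_i|\ge A^{-b}d^{-1/2}\}.$$

**Lemma 5** (*Every scale costs atoms*). Fix $0<b<b'\le\beta$ with $6\eta<b'-b$. With overwhelming probability, every $k$-sparse $z$ with $\|x-Dz\|\le A^{-\beta}$ and $\operatorname{dist}(z,V_T)\le A^{-b-2\eta}$ satisfies
$$(1+b'-b)\,f_z(b')\le f_z(b)+7\eta.$$

**Theorem 3** (*PGD with continuation is optimal*). Fix $\varepsilon\in(0,1)$ and $0<\alpha<1-e^{-\beta}$. Every algorithm with at most $(1-\varepsilon)d$ queries satisfies
$$\Pr[L(\hat z)\le\alpha\lambda d]\le A^{-cd}.$$
Consequently $L(\hat z)/L(z^*)\ge R(\beta)-o(1)$ with high probability.

Yang et al. (2017) measure suboptimality by the distance to $z^*$. In this measure, no such algorithm improves on the zero vector by a fixed power of $A$.

**Theorem 4** (*Distance to the global minimizer*). Fix $\varepsilon\in(0,1)$ and $\gamma>0$. Every algorithm with at most $(1-\varepsilon)d$ queries satisfies $\|\hat z-z^*\|\ge A^{-\gamma}\|z^*\|$ with high probability.

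**Remark 1.** The two constants have a simple explanation. Choosing $p$ new atoms offers about $A^p$ options. With $q$ atoms in total, shrinking the residual by $A^{-\delta}$ has probability about $A^{-\delta(d-q)}$. So one such step divides the number of unused dimensions by $1+\delta$. The global minimizer takes one step and pays $1+\beta$. A query algorithm must take small steps and pays $(1+\delta)^{\beta/\delta}\to e^\beta$.

**Remark 2.** A single sketch does much worse. Suppose all queries have the form $D^\top u$, as for PGD-RDR with an initialization computed from the sketch. Apply Lemma 2 just before the appended query, with $W=\operatorname{span}(\hat z)$. A $d$-sparse output then satisfies $\|\hat z\|\le A^\eta\|x-D\hat z\|$, so by Lemma 1(a) its residual is at least $A^{-2\eta}$. Taking $\eta<\beta/2$ shows that, with overwhelming probability, $L(\hat z)$ is at least the trivial value $\lambda d$.

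## 4 Conclusions

For highly overcomplete Gaussian dictionaries, PGD with continuation loses the factor $R(\beta)$ against the global minimum. No combination of gradient steps, low rank approximation and sketching reduces this factor with $(1-\varepsilon)d$ products. The lower bound concerns access through products. Whether a polynomial-time algorithm that uses all of $D$ can beat $R(\beta)$ remains open, as do the exact constants for a fixed ratio $n/d$.

## 5 Proofs

We use the following standard facts. For (F1), (F3) and (F4), see Davidson and Szarek (2001) and Boucheron et al. (2013).

**(F1)** An $m\times q$ matrix with independent $\mathcal N(0,1/d)$ entries and $m\ge q$ has $\mathbb E\sigma_{\min}\ge(\sqrt m-\sqrt q)/\sqrt d$ and $\mathbb E\sigma_{\max}\le(\sqrt m+\sqrt q)/\sqrt d$. A function that is 1-Lipschitz in Frobenius norm deviates from its mean by $u$, in a given direction, with probability at most $e^{-du^2/2}$.

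**(F2)** A Gaussian $\xi$ with any mean and variance at least $v^2$ satisfies $\mathbb Ee^{-\xi^2/(2u^2)}\le u/v$. Hence $m$ independent $\mathcal N(0,1/d)$ variables have norm at most $\rho$ with probability at most $(\rho\sqrt{ed/m})^m$.

**(F3)** (Sudakov) If $M$ vectors $a_i$ are $r$-separated and $g$ is standard Gaussian, then $\mathbb E\max_i\langle g,a_i\rangle\ge cr\sqrt{\ln M}$.

**(F4)** (Bennett) A sum of independent centered variables bounded by $a$, with total variance at most $v$, exceeds $u$ in absolute value with probability at most $2\exp(-\frac u{2a}\ln(1+au/v))$.

**(F5)** There are at most $A^p(1+1/A)^n\le e^dA^p$ subsets of $\{1,\dots,n\}$ of size at most $p$. For $r\ge1$, a ball of radius $r\sqrt d$ contains at most $e^d(3r)^q$ points of $\mathbb Z^q$. To see this, sum $\exp(d-\|m-m_0\|^2/r^2)$ over $m\in\mathbb Z^q$, where $m_0$ is the center.

### 5.1 Proof of Lemma 1

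(a) The vectors $Pz$ lie in at most $e^dA^{2d}$ subspaces of dimension at most $2d$. By (F1), the norm of $D$ on one of them exceeds $3+3\sqrt\ell$ with probability at most $A^{-9d/2}$. Take a union bound.

(b) Let $J=\lceil\ell^2\rceil\le|S|\le k$, and let $\phi$ be the minimum of $\|D_SW\|_F$ over matrices $W$ with $J$ orthonormal columns. This function is 1-Lipschitz, and $\mathbb E\phi\ge\sqrt J\,\mathbb E\sigma_{\min}(D_S)\ge2c_0\sqrt J$. If $J$ singular values are below $c_0$, then $\phi<c_0\sqrt J$. This has probability at most $e^{-c_0^2Jd/2}$, which allows a union bound over the $e^dA^k$ supports.

(c) Let $\rho=A^{-B}$ and assume (a) with $P=I$. Suppose a unit $k$-sparse $z$ has $\|P_x^\perp Dz\|<\rho$. Then some point $v$ of a fixed $(\rho/\Lambda)$-net of the unit sphere on the same support has $\|P_x^\perp Dv\|\le2\rho$. By (F2), the probability that such a net point exists is at most
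$$e^dA^k(3\Lambda/\rho)^k(C\rho)^{d-1}=A^{(\alpha-B(1-\alpha)+o(1))d}.$$
Outside this event, $\|x-Dz\|\ge\|P_x^\perp Dz\|\ge\rho\|z\|$ for every $k$-sparse $z$. ∎

### 5.2 Proof of Theorem 1

*Lower bound.* Let $\alpha<\beta/(1+\beta)$ and choose $B\in(\alpha/(1-\alpha),\beta)$. If $L(z)\le\alpha\lambda d$, then (3) and Lemma 1(a),(c) give $1/(2\Lambda)\le\|z\|\le A^{B-\beta}$, which is impossible.

*Upper bound.* Let $\beta/(1+\beta)<\alpha<1$. Choose $b>\beta$ with $b(1-\alpha)<\alpha$, and put $\rho=A^{-b}$. It suffices to find a vector with $k+o(d)$ nonzero entries and residual $O(\rho)$. We use the second moment method conditionally on the minimum norm solution.

**Conditioning.** Let $\bar z=D^+x$ and $w=\bar z/\|\bar z\|$, and let $F$ be the intersection of the row space of $D$ with $w^\perp$. By rotational invariance, $w$ is uniform on the sphere. Given $\bar z$, the space $F$ is a uniform $(d-1)$-dimensional subspace of $w^\perp$. We may therefore realize $F$ as the row space of $GP_w^\perp$, where $G$ is a $(d-1)\times n$ matrix of $\mathcal N(0,1/d)$ entries independent of $\bar z$.

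With high probability, all nonzero singular values of $D$ and $GP_w^\perp$ are $(1+o(1))\sqrt A$. Also with high probability:

- $\|\bar z\|=(1+o(1))A^{-1/2}$;
- only $o(d)$ coordinates have $|w_i|>\ell/\sqrt n$;
- the other coordinates of $w$ have $\ell^1$ norm at least $\sqrt n/2$.

Fix such a $\bar z$. The other coordinates satisfy $|\bar z_i|\le2\ell/(A\sqrt d)$ and have total $\ell^1$ mass $\Theta(\sqrt d)$. Partition them into $k$ blocks with masses $m_j=\Theta(d^{-1/2})$.

**Candidates.** Draw a random vector $z$ as follows. On the $o(d)$ exceptional coordinates, put $z_i=\bar z_i$. Independently in each block $j$, choose one index $i$ with probability $|\bar z_i|/m_j\le C\ell/A$. Put $z_i=\tau_jm_j\operatorname{sign}(\bar z_i)$ with $\tau_j$ uniform on $[1/2,3/2]$, and set the rest of the block to zero.

Then $y=z-\bar z$ is centered and $\|y\|=\Theta(1)$. Call $z$ *regular* if $|\langle y,w\rangle|\le\ell^2/\sqrt n$. The variance of $\langle y,w\rangle$ is $O(\ell^2/n)$, so $z$ is regular with high probability. Write $\hat y=P_w^\perp y=P_w^\perp z$. For regular $z$ we have $\|\hat y\|=\Theta(1)$.

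Suppose some regular $z$ has $\|G\hat y\|\le2\rho$. Then $\|P_Fy\|\le3\rho/\sqrt A$, and
$$Dz=\big(1+\langle y,w\rangle/\|\bar z\|\big)x+DP_Fy.$$
The coefficient of $x$ is $1+o(1)$, so a multiple of $z$ has residual $O(\rho)$, as required.

To show that such a $z$ exists, define
$$X_z=e^{-d\|G\hat y\|^2/(2\rho^2)},\qquad Z=\mathbb E_z\big[\mathbf 1\{z\text{ regular}\}\,X_z/\mathbb E_GX_z\big].$$
We have $\mathbb EZ\to1$. Under the tilt by $X_z$, the entries of $G\hat y$ are independent centered Gaussians of variance at most $\rho^2/d$. So the part of $Z$ that comes from $\|G\hat y\|>2\rho$ has expectation $o(1)$. It remains to prove $\mathbb EZ^2\le1+o(1)$, since then $Z\to1$ in probability.

**Second moment.** For independent candidates $z,z'$, Gaussian integration gives
$$\mathbb EZ^2=\mathbb E\big[(1-Q)^{-(d-1)/2};\ z,z'\text{ regular}\big],\qquad Q=\frac{\langle\hat y,\hat y'\rangle^2}{(\|\hat y\|^2+\rho^2)(\|\hat y'\|^2+\rho^2)}.$$
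Put $r=\operatorname{dist}(z,\operatorname{span}(z',w))=\operatorname{dist}(\hat y,\operatorname{span}(\hat y'))$. For regular pairs,
$$Q\le C\langle y,y'\rangle^2+o(1/d),\qquad 1-Q\ge c(\rho^2+r^2).$$

The blocks contribute independent centered terms to $\langle y,y'\rangle$. Each term is $O(1/d)$. It is $O(\ell/(Ad))$ unless the two chosen indices coincide, which has probability $O(\ell/A)$. The total variance is therefore $O(\ell/(Ad))$. By (F4) and concavity of the logarithm,
$$\Pr[|\langle y,y'\rangle|\ge u]\le2e^{-cd\ell u^2}\tag{6}$$
throughout the bounded range of this inner product. We split the expectation into three parts.

*Part 1: $Q\le1/2$.* The integrand is at most $e^{dQ}$, and (6) bounds the contribution by $1+o(1)$.

*Part 2: $Q>1/2$ and $r>1/\ell$.* The integrand is at most $(C\ell)^d$, and the event has probability at most $2A^{-cd}$ by (6). The contribution is $o(1)$.

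*Part 3: $r\le1/\ell$.* Let $\rho\le u\le1/\ell$ and fix a vector $a$. Using the subscript $(j)$ for block $j$, we have
$$\Pr[\|z-a\|\le2u]\le e^d\prod_{j=1}^k\mathbb E\exp\big(-d\|z_{(j)}-a_{(j)}\|^2/(4u^2)\big).$$
In each block, fix one index where $|a_i|$ is largest. It is chosen with probability at most $C\ell/A$, and averaging over $\tau_j$ then gives a factor $Cu$. If another index $i$ is chosen, then
$$\|z_{(j)}-a_{(j)}\|^2\ge(z_i-a_i)^2+a_i^2\ge z_i^2/2\ge c/d,$$
which gives a factor $e^{-c/u^2}\le u/A$. So each term of the product is at most $Cu\ell/A$.

Given $z'$, cover the relevant bounded part of $\operatorname{span}(z',w)$ by $O(u^{-2})$ balls of radius $u$. This yields $\Pr[r\le u]\le\ell^{O(d)}u^{k-2}A^{-k}$. Summing over dyadic values of $u$ bounds the contribution by $\ell^{O(d)}\rho^{k-d-2}A^{-k}$. This tends to zero because $b(1-\alpha)<\alpha$. ∎

### 5.3 Proof of Theorem 2

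At the start of stage $j$, the set $S$, the iterate $z$ and the residual $r=x-Dz$ depend only on earlier groups. Almost surely $r\ne0$. Let $w=r/\|r\|$ and $f=1-|S|/d\ge1-\alpha$. Let $F$ be the span of the left singular vectors of $D_S$ with singular value at least $c_0$.

Condition on the earlier groups. For $i\in\mathcal B_j$, the correlations $a_i=\langle D_i,w\rangle$ are independent $\mathcal N(0,1/d)$ variables, and they are independent of the vectors $P_w^\perp D_i$. Put $a_0=(2(\ell-\sqrt\ell)/d)^{1/2}$. We have $\Pr[|a_i|\ge a_0]\ge2/A$ and $|\mathcal B_j|\ge Ah$. So, except with probability $e^{-h/4}$, the selected set $I$ has $|a_i|\ge a_0$ for all $i\in I$. Then
$$\frac1h\sum_{i\in I}\operatorname{sign}(a_i)D_i=\bar a\,w+\frac g{\sqrt h},\qquad \bar a\ge a_0,\quad g\sim\mathcal N(0,P_w^\perp/d).$$
Except with probability $e^{-cd^{1/3}}$,
$$\|g\|\le2,\qquad\|P_F^\perp g\|\le\sqrt{1-\dim F/d}+d^{-1/3},\qquad|\langle w,P_F^\perp g\rangle|\le d^{-1/3}.$$
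With high probability these bounds hold in all stages, together with Lemma 1(a),(b). In particular $\dim F\ge|S|-J$, so $\|P_F^\perp g\|^2\le(1+o(1))f$.

Set $\theta=ha_0^2/f=\Theta(1/\ell)$ and $\mu=\theta\|r\|/(\bar a\sqrt h)$, so that $\mu^2\le\theta\|r\|^2/f$. Define an increment $\Delta$ by $\Delta_i=\mu\operatorname{sign}(a_i)/\sqrt h$ on $I$, and let $\Delta_S$ be the minimum norm solution of $D_S\Delta_S=-\mu P_Fg$. Then $\|\Delta\|^2\le C\theta\|r\|^2$, and
$$\|r-D\Delta\|^2=\|(1-\theta)r-\mu P_F^\perp g\|^2\le\big(1-(1-o(1))\theta\big)\|r\|^2.$$

The stage consists of $J$ gradient steps on the coordinates $S\cup I$, where $\|D_{S\cup I}\|\le\Lambda$. For any $v$ supported there, a step from $z^-$ to $z^+$ does not increase the residual and satisfies the usual inequality
$$\|x-Dz^+\|^2\le\|x-Dv\|^2+\Lambda^2\big(\|z^--v\|^2-\|z^+-v\|^2\big).$$
Sum this over the stage with $v=z+\Delta$. The final squared residual is at most $\|r-D\Delta\|^2+\Lambda^2\|\Delta\|^2/J$, and the last term is $o(\theta)\|r\|^2$.

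Hence $\ln\|r\|$ decreases by at least $(1-o(1))\theta/2=(1-o(1))\ell h/(d-|S|)$, uniformly over the stages. The total decrease is at least $(1-o(1))\ell\int_0^\alpha(1-s)^{-1}ds$, which proves the theorem. ∎

### 5.4 Proof of Lemma 2

Write $V=V_t$. Let $E$ be the orthogonal complement of $U_t+DV+\operatorname{span}(x)$. It is determined by $\mathcal F_t$, and $\dim E\ge\varepsilon d-2$. Decompose $P_V^\perp z=y+P_W^\perp z$ with $y\in W\cap V^\perp$. By (5),
$$-P_E(x-Dz)=P_EGy+P_EGP_W^\perp z.$$

On $W\cap V^\perp$, the map $P_EG$ is a Gaussian matrix with at most $K$ columns. If its least singular value is below $A^{-\eta/2}$, then some column is within $\sqrt KA^{-\eta/2}$ of the span of the others. By (F2), this has probability at most $K(CA^{-\eta/2})^{\varepsilon d/2}$.

By Lemma 1(a) applied to $G$, we also have $\|GP_W^\perp z\|\le\Lambda\operatorname{dist}(z,W)$ for all $d$-sparse $z$, except with probability $A^{-d}$. The two failure probabilities sum to at most $\zeta$. Outside these events,
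$$\|y\|\le A^{\eta/2}\big(\|x-Dz\|+\Lambda\operatorname{dist}(z,W)\big).$$
The lemma follows from $\operatorname{dist}(z,V)\le\|y\|+\operatorname{dist}(z,W)$. ∎

### 5.5 Proof of Lemma 3

Put $\kappa=A^{-\eta}\sigma/2$. Given $\mathcal F_t$, let $D^{(1)},\dots,D^{(K)}$ be independent samples from the conditional law of $D$. Call $(y_1,\dots,y_K)\in Y^K$ *successful* if, for every $a$,
$$\|x-D^{(a)}y_a\|\le\rho,\qquad\operatorname{dist}\big(y_a,\,V_t+\operatorname{span}(y_1,\dots,y_{a-1})\big)\ge\kappa.\tag{7}$$

Suppose $y_1,\dots,y_{a-1}$ have been chosen using the earlier samples. Apply Lemma 2 to $D^{(a)}$ with $W=V_t+\operatorname{span}(y_1,\dots,y_{a-1})$. Since $A^{-\eta}\sigma-\rho\ge\kappa$, a suitable $y_a$ exists with conditional probability at least $(\pi-\zeta)_+$. Thus $\mathbb E(\pi-\zeta)_+^K$ is at most the probability that a successful tuple exists.

It suffices to show that a fixed tuple is successful with probability at most $(\sqrt e\rho/\kappa)^{Kd}$. Let $\Omega_i$ be the event that the distance conditions in (7) hold with $V_i$ in place of $V_t$. These events decrease in $i$, and $\Omega_i$ is determined by $\mathcal F_i$.

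Extend the queries spanning $U_t$ to an $\mathcal F_t$-measurable orthonormal basis of $\mathbb R^d$. For each basis vector $u$, put
$$\xi_{u,a}=\langle u,x-D^{(a)}y_a\rangle,\qquad\phi_{u,a}=\frac\kappa\rho\,e^{-d\xi_{u,a}^2/(2\rho^2)}.$$

Suppose $u$ is queried at step $i\le t$. Then $\xi_{u,a}=\langle u,x\rangle-\langle D^\top u,y_a\rangle$. Given $\mathcal F_{i-1}$ and $\xi_{u,1},\dots,\xi_{u,a-1}$, this is Gaussian with variance
$$\frac1d\operatorname{dist}\big(y_a,\,V_{i-1}+\operatorname{span}(y_1,\dots,y_{a-1})\big)^2,$$
which is at least $\kappa^2/d$ on $\Omega_{i-1}$. By (F2), $\mathbb E[\prod_a\phi_{u,a}\mid\mathcal F_{i-1}]\le1$ on that event. Therefore $\mathbf 1_{\Omega_i}$ times the product of the factors revealed by step $i$ is a supermartingale.

For the basis vectors orthogonal to $U_t$, the variables $\xi_{u,a}$ are independent Gaussians given $\mathcal F_t$. Their variances are $\operatorname{dist}(y_a,V_t)^2/d$, which is at least $\kappa^2/d$ on $\Omega_t$. Consequently
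$$\mathbb E\Big[\mathbf 1_{\Omega_t}\prod_{u,a}\phi_{u,a}\Big]\le1.$$
There are exactly $Kd$ factors. If the tuple is successful, their product is at least $(\kappa/\rho)^{Kd}e^{-Kd/2}$. Markov's inequality gives the claimed bound, and $2\sqrt e<4$ finishes the proof. ∎

### 5.6 Proof of Lemma 4

Write $V=V_t$ and define the $\mathcal F_t$-measurable set
$$\mathcal Z=\{\omega\in\mathcal G:\ \operatorname{dist}(\omega,V)\le2\sigma,\ \|x-\bar D_t\omega\|\le4\Lambda\sigma\}.$$
Let $\mathcal C$ be a maximal $(A^\eta\sigma/2)$-separated subset of $\mathcal Z$, chosen greedily in a fixed order. Put $\mathcal C_t=\mathcal C$ if $|\mathcal C|\le\ell^{5d}$, and $\mathcal C_t=\emptyset$ otherwise.

Assume the conclusions of Lemma 1 for $D$, and part (a) for $G$ in (5) with $P=P_V^\perp$. The latter gives $\|(D-\bar D_t)\omega\|\le\Lambda\operatorname{dist}(\omega,V)$ on $\mathcal G$. So every $\omega\in\mathcal Z$ has $\|x-D\omega\|\le6\Lambda\sigma$.

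A vector $z$ as in the lemma has norm at most $A^B$. Rounding its entries toward zero gives a point of $\mathcal G$ within distance $\sigma$, and that point belongs to $\mathcal Z$. Hence $z$ is within $A^\eta\sigma$ of $\mathcal C$. It remains to show that $|\mathcal C|\le\ell^{5d}$ on these events.

**Classes.** Let $H=\{i:\|P_Ve_i\|^2>\ell^{-4}\}$. Since $\dim V\le d$, we have $|H|\le d\ell^4$. Classify each $\omega\in\mathcal C$ by $S=\operatorname{supp}(\omega)\cap H$, which has at most $(e\ell^4)^d$ values.

Next project $\omega_S$ onto the right singular vectors of $D_S$ with singular value below $c_0$, and refine the classes by cells of diameter $\sigma$ in that space. By Lemma 1(b), there are $e^{O(\ell^3)}=e^{o(d)}$ cells for each $S$.

Let $y$ be the difference of two distinct members of a class. Write $y=y_S+y'$, where a prime denotes restriction to the complement of $H$. We have $\|Dy\|\le12\Lambda\sigma$, $\|Dy'\|\le\Lambda\|y'\|$ and $\|y_S\|\le\sigma+\|Dy_S\|/c_0$. Thus $\|y\|\le C\Lambda(\|y'\|+\sigma)$. Since $\|y\|\ge A^\eta\sigma/2$, it follows that $\|y'\|\ge c\|y\|/\Lambda\ge8\sigma$.

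Using $\operatorname{dist}(y,V)\le4\sigma$, we obtain
$$\|P_Vy'\|\,\|y\|\ge\langle y',P_Vy\rangle\ge\|y'\|^2-4\sigma\|y'\|\ge\|y'\|^2/2,$$
and therefore
$$\|P_Vy'\|\ge c\|y\|/\ell.\tag{8}$$

**Size of a class.** Suppose $\omega_1,\dots,\omega_M$ lie in one class, are $(r/4)$-separated, and form a set of diameter at most $r$. Let $g$ be standard Gaussian and put $\xi=(P_Vg)'$. The entries of $\xi$ have variance at most $\ell^{-4}$. The expected sum of its $2d$ largest squared entries is thus at most
$$4d\ell^{-3}+\sum_i\mathbb E(\xi_i^2-2\ell^{-3})_+\le4d\ell^{-3}+4n\ell^{-4}e^{-\ell}\le8d\ell^{-3}.$$
The differences $\omega_i-\omega_1$ are $2d$-sparse. By (8) and (F3),
$$\frac{cr}\ell\sqrt{\ln M}\le\mathbb E\max_i\langle g,P_V(\omega_i-\omega_1)'\rangle\le r\sqrt{8d\ell^{-3}}.$$
So $\ln M\le Cd/\ell$.

It follows that a subset of a class with diameter at most $r$ splits into at most $e^{Cd/\ell}$ subsets of diameter at most $r/2$. Starting from diameter $2A^B$, only singletons remain after $O(\ell)$ halvings. Each class therefore has $e^{O(d)}$ members, and $|\mathcal C|\le(e\ell^4)^de^{O(d)}\le\ell^{5d}$. ∎

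### 5.7 Proof of Lemma 5

Put $s=A^{-b}$, $s'=A^{-b'}$ and $\delta=b'-b$. Let $\mathcal C_t$ be given by Lemma 4 at scale $sA^{-2\eta}$.

For $\omega\in\mathcal G$ and integers $0\le p,q\le k$, let $Y(\omega,p,q)$ be the set of vectors $y$ such that:

- the entries of $y$ lie in $s'd^{-1/2}\mathbb Z$, and $\|y-\omega\|\le s$;
- $y$ has at most $q$ nonzero entries, of which at most $p$ are outside $\operatorname{supp}(\omega)$.

By (F5), $|Y(\omega,p,q)|\le C^dA^{p+\delta q}$ and $|\mathcal G|\le A^{(B+\beta+2)d}$. Call $(p,q)$ *deficient* if $p+\delta q\le(\delta-6\eta)d$. Let $\mathcal E(t,\omega,p,q)$ be the event that some $y\in Y(\omega,p,q)$ satisfies
$$\operatorname{dist}(y,V_t)\ge sA^{-3\eta}/2,\qquad\|x-Dy\|\le2\Lambda s'.\tag{9}$$

**Deficient events do not occur.** Fix a deficient pair and let $\pi=\Pr[\mathcal E(t,\omega,p,q)\mid\mathcal F_t]$. Lemma 3 applies because $\delta>6\eta$. It gives
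$$\mathbb E(\pi-\zeta)_+^K\le\big((C\Lambda)^dA^{p+\delta q+(4\eta-\delta)d}\big)^K\le A^{-K\eta d}.$$
Hence $\Pr[\pi>2\zeta]\le A^{-K\eta d/2}$. Choose the constant $K$ so that $K\eta/2\ge B+\beta+3$. With probability at least $1-A^{-d}$, we then have $\pi\le2\zeta$ for all $\omega\in\mathcal G$ simultaneously.

The set $\mathcal C_t$ is determined by $\mathcal F_t$. So the probability that $\mathcal E(t,\omega,p,q)$ occurs for some $\omega\in\mathcal C_t$ is at most $A^{-d}+2\zeta\ell^{5d}\le A^{-cd}$.

There are $O(d^3)$ choices of $(t,p,q)$. With overwhelming probability, therefore, no such event occurs for any deficient pair. We may also assume Lemma 1(a), Lemma 4 for every $t$, and Lemma 2 at every time $t-1$ with $W=V_t$.

**Conclusion.** Let $z$ be as in the statement, and let $t$ be the first time at which $\operatorname{dist}(z,V_t)\le sA^{-2\eta}$. Since $\|z\|\ge1/(2\Lambda)$, we have $t\ge1$. Lemma 2 gives
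$$\operatorname{dist}(z,V_t)\ge sA^{-3\eta}-A^{-\beta}.$$
Lemma 4 gives $\omega\in\mathcal C_t$ with $\|z-\omega\|\le sA^{-\eta}$.

Round the entries of $z$ toward zero to multiples of $s'd^{-1/2}$, and call the result $y$. Then $\|y-z\|\le s'$, so $y$ satisfies (9) and $\|y-\omega\|\le s$. Its support has size $q=(1-f_z(b'))d$.

At most $dA^{-2\eta}\le\eta d$ entries of $z$ of magnitude at least $sd^{-1/2}$ lie outside $\operatorname{supp}(\omega)$. The number $p$ of nonzero entries of $y$ outside $\operatorname{supp}(\omega)$ therefore satisfies
$$p\le\big(f_z(b)-f_z(b')+\eta\big)d.$$
The event $\mathcal E(t,\omega,p,q)$ occurs, so $(p,q)$ is not deficient. Thus
$$f_z(b)-f_z(b')+\eta+\delta\big(1-f_z(b')\big)>\delta-6\eta,$$
which rearranges to the claim. ∎

### 5.8 Proof of Theorem 3

Since $e^{-\beta}<1-\alpha$, we can choose an integer $N\ge2$, then $\delta=\beta/N$, and then $\eta<\min(1,\delta/6)$, such that
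$$(1+\delta)^{-(N-1)}+7\eta/\delta<1-\alpha.$$
With overwhelming probability, Lemma 5 holds for all the pairs $(b,b')=(j\delta,(j+1)\delta)$ with $1\le j<N$.

Suppose that also $L(\hat z)\le\alpha\lambda d$. By (3) and $\hat z\in V_T$, the lemma applies to $\hat z$ for each pair. Starting from $f_{\hat z}(\delta)\le1$ and iterating, we get
$$1-\alpha\le f_{\hat z}(\beta)\le(1+\delta)^{-(N-1)}+7\eta/\delta,$$
a contradiction. All estimates are uniform in the random seed, so they also hold for randomized algorithms. The statement about the ratio follows from Theorem 1. ∎

### 5.9 Proof of Theorem 4

By Theorem 1 and (3), with high probability
$$\|x-Dz^*\|\le A^{-\beta},\qquad f_{z^*}(\beta)\ge1-\frac{\|z^*\|_0}d\ge\frac1{1+\beta}-o(1).\tag{10}$$
Apply Lemma 1(c) with exponent $\beta+\gamma/2$ and with $\alpha$ slightly above $\beta/(1+\beta)$. This gives $\|z^*\|\le A^{\gamma/2}$.

Suppose $\|\hat z-z^*\|<A^{-\gamma}\|z^*\|$. Then $\operatorname{dist}(z^*,V_T)\le A^{-\gamma/2}$. Fix $0<b<\min(\beta,\gamma/4)$, and apply Lemma 5 to $z^*$ with the pairs $(b_0,b)$ and $(b,\beta)$, where $b_0$ and $\eta$ are small positive constants. With overwhelming probability this yields
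$$f_{z^*}(\beta)\le\frac1{(1+b-b_0)(1+\beta-b)}+14\eta.$$
Now $(1+b)(1+\beta-b)=1+\beta+b(\beta-b)>1+\beta$. For sufficiently small $b_0$ and $\eta$, the last bound therefore contradicts (10). ∎
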